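# Sharp Bounds on Causal Effects with Confounders Missing Not at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal inference is difficult when the chance of recording a confounder depends on both its own value and the outcome. Sun and Fu (2023) identified causal effects in several parametric models by assuming that missingness is independent of treatment given the confounders and the outcome. We determine exactly what this assumption implies without parametric models. The average causal effect is in general neither convex nor concave in the unknown missingness mechanism. We prove that, when the missing confounders are continuous, its sharp bounds are nevertheless the values of explicit convex programs. The result covers discrete and continuous outcomes, nonmonotone patterns, and prior limits on the missingness odds. For a binary outcome and an effect of one sign, the sharp bound nearest zero is the complete-case effect times the response rate. For a binary outcome we also give explicit sharp bounds with no independence assumption. Finally, for bounded outcomes and odds, we construct confidence limits that need no missingness model or margin condition and converge to the sharp bounds.

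**Keywords:** Causal inference; Duality; Missing not at random; Partial identification; Treatment-independent missingness

## 1 Introduction

Causal conclusions from observational studies depend on adjustment for confounders, and confounders such as income are often incompletely recorded. Imputation and weighting are available when the values are missing at random. When they are missing not at random (MNAR), the distribution of the observed data usually does not determine the average causal effect.

Most work on MNAR confounders looks for assumptions that restore point identification. Yang, Wang and Ding (2019) used outcome-independent missingness and a completeness condition. Ding and Geng (2014) studied several mechanisms for discrete variables. Sun and Fu (2023) let missingness depend on both the confounder and the outcome, and excluded only the treatment. The treatment is then a shadow variable (D'Haultfœuille, 2010; Miao and Tchetgen Tchetgen, 2018). A binary shadow variable cannot be complete for a continuous confounder, so Sun and Fu identified the average effect through normal, extreme value or logistic outcome models, combined with logistic missingness models. They treated one incomplete confounder and left more complex patterns for future work.

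Less is known about bounds. Horowitz and Manski (2000) derived sharp bounds on effects at a given value of a missing covariate. Peña (2024) lists sharp bounds on the *average* effect as an open problem, and gives bounds under outcome-independent missingness that are not sharp. Fully discrete problems can be solved numerically by polynomial programming (Duarte et al., 2024). Without completeness, the mean of a missing outcome can sometimes be identified (Li, Miao and Tchetgen Tchetgen, 2023) and can be bounded (Chen, Simchi-Levi and Xiong, 2026). That mean is linear in the missingness odds. Under treatment-independent missingness the causal effect is nonlinear in them: assigning an incomplete record to a stratum changes the size, the propensity score and the outcome regressions of that stratum together.

This paper was motivated by the question of how much of the conclusion in Sun and Fu (2023) comes from treatment independence and how much from functional form. Our main result, Theorem 1, answers it by giving both endpoints of the nonparametric identified set. The Lagrange multipliers in its formula are the instrument functions of their weighted estimating equations. Theorem 2 simplifies the answer for binary outcomes. Theorem 3 drops treatment independence and solves the continuous-confounder version of the problem stated by Peña (2024). Theorem 4 says when the bounds coincide, and Theorem 5 provides inference.

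Several tools have precedents. The principle that an atomless measure removes nonconvexity goes back to Lyapunov's theorem (Dvoretzky, Wald and Wolfowitz, 1951; Aumann and Perles, 1965), and Beresteanu, Molchanov and Molinari (2011) used it for partial identification. Here there are infinitely many constraints, from several overlapping patterns, so we combine approximate mixing with an exact correction. Dual estimates that stay valid when misspecified appear in Ji, Lei and Spector (2023) and Dorn, Guo and Kallus (2025). Inference for conditional linear programs has used margin conditions or smoothing (Ben-Michael, 2025; Khandamiryan and Semenova, 2026). We use a local allowance for estimation error, related in spirit to the precision correction of Chernozhukov, Lee and Rosen (2013).

Section 2 derives the bounds, Section 3 estimates them, and Section 4 concludes. The theorems are proved in the appendices.

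## 2 Identification

### 2.1 Notation and Assumptions

Let $A\in\{0,1\}$ be the treatment, $C\in\mathbb R^p$ the confounders and $Y\in\mathbb R$ the outcome. The potential outcomes are integrable, and the target is $\tau=E\{Y(1)-Y(0)\}$. The vector $R\in\{0,1\}^p$ indicates which confounders are recorded, and $C_r$ is the subvector recorded under pattern $r$. We observe $(R,C_R,A,Y)$. Complete cases have $R=\mathbf 1$. The other patterns of positive probability form a nonempty set $\mathcal R$. The assumptions of Sun and Fu (2023), written for general patterns, are

$$Y=Y(A),\tag{2.1}$$
$$0<P(A=1\mid C)<1,\tag{2.2}$$
$$\{Y(0),Y(1)\}\perp A\mid C,\tag{2.3}$$
$$P(R=\mathbf 1\mid A,C,Y)>0,\tag{2.4}$$
$$R\perp A\mid(C,Y).\tag{2.5}$$

We always assume (2.1)–(2.4). Put $Z=Y$ when (2.5) is imposed and $Z=(A,Y)$ when it is not. In both cases the mechanism is described by the odds

$$w_r(c,z)=\frac{P(R=r\mid C=c,Z=z)}{P(R=\mathbf 1\mid C=c,Z=z)},\qquad W=1+\sum_{r\in\mathcal R}w_r .$$

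Prior information may be expressed through known measurable functions $0\le l_r<u_r\le\infty$:

$$l_r(c,z)\le w_r(c,z)\le u_r(c,z).\tag{2.6}$$

The choice $l_r=0$, $u_r=\infty$ imposes nothing, and we then call the odds *unrestricted*. The *identified set* consists of the values of $\tau$ under all laws that satisfy the maintained assumptions and reproduce the observed law. Its infimum and supremum are $\underline\tau$ and $\overline\tau$.

Let $Q(\cdot)=P\{(A,C,Y)\in\cdot\,,R=\mathbf 1\}$, an observed measure of total mass $P(R=\mathbf 1)$. Write $E_Q(\cdot\mid\cdot)$ for conditional expectation among complete cases, and $Q_c$ and $E_c$ for their law and expectation given $C=c$. Put $S=E_Q(A\mid C,Z)$. We assume the following throughout.

**(C1)** For each $r\in\mathcal R$, the complete-case law of $C$ given $(C_r,Z)$ almost surely has no atoms.

**(C2)** The true odds $w^\circ$ satisfy (2.6) with strict inequalities, almost everywhere.

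Condition (C1) holds if every incomplete pattern omits a confounder that has a conditional density given $(C_r,Z)$. For unrestricted odds, (C2) says that every pattern in $\mathcal R$ has positive conditional probability.

### 2.2 A General Identification Strategy

A *profile* at $c$ is a vector of functions $v=(v_r(z))_{r\in\mathcal R}$ that satisfies (2.6) at $c$ and has $E_c\{(1+|Y|)v_r\}<\infty$. With $V=1+\sum_rv_r$, define

$$e=e_c(v)=\frac{E_c(VA)}{E_c(V)},\qquad \Phi_c(v)=E_c\left[VY\left\{\frac Ae-\frac{1-A}{1-e}\right\}\right].$$

Thus $e$ is the propensity score of the reweighted stratum, and $\Phi_c(v)$ is its treatment effect times its relative size $E_c(V)$.

Let $\mathcal W$ be the set of measurable $w$ satisfying (2.6) with $\|w\|=\sum_r\int(1+|y|)|w_r|\,dQ<\infty$. We abbreviate $\Phi_c\{w(c,\cdot)\}$ to $\Phi_c(w)$ and, when the integral exists, put

$$\tau(w)=\int\Phi_c(w)\,dQ .$$

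With $\mathbf S=(1-S,S)^{\mathrm T}$, define

$$(Tw)_r=E_Q(w_r\mathbf S\mid C_r,Z),\qquad b=Tw^\circ .$$

The map $T$ takes values in the Banach space $\mathcal B$ of families, indexed by $r$, of $\mathbb R^2$-valued functions of $(c_r,z)$, with the $L^1\{(1+|y|)dQ\}$ norm. Call $w\in\mathcal W$ *compatible* if $Tw=b$ and both $E(|Y|\mid A=a,C)$, $a=0,1$, are integrable under the law $W\,dQ$.

**Proposition 1.** *The observed law determines $b$, and the identified set is $\{\tau(w):w\text{ is compatible}\}$.*

**Proof.** Under a mechanism with odds $w$, the measure of $(A,C,Y)$ on $\{R=r\}$ is $w_r\,dQ$. After the missing coordinates are integrated out, its parts with $A=0$ and $A=1$ have densities $(Tw)_r$ with respect to the $Q$-marginal of $(C_r,Z)$. So the observed law is equivalent to the pair $(Q,Tw)$. The full law is $W\,dQ$, and the adjustment formula gives $\tau=\tau(w)$.

Conversely, let $w$ be compatible. Then $W\,dQ$ is a probability measure with the same null sets as the true law, so (2.2) holds. Draw $C$ from it. Given $C$, draw $A$, $Y(0)$ and $Y(1)$ independently, giving $Y(a)$ the law of $Y$ given $(A=a,C)$. Set $Y=Y(A)$, and take $R=r$ with probability $w_r/W$ and $R=\mathbf 1$ otherwise. All the assumptions hold and the observed law is unchanged. ∎

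The next two propositions let us replace a random choice among mechanisms by a single compatible mechanism.

**Proposition 2.** *Let $w^1,\dots,w^J\in\mathcal W$ have integrable $\Phi_c(w^j)$, and let $t_j\ge0$ sum to one. There are measurable maps $j_k:\mathbb R^p\to\{1,\dots,J\}$ such that $w_k(c,z)=w^{j_k(c)}(c,z)$ satisfies*

$$Tw_k\to\sum_jt_jTw^j\ \text{ in }\mathcal B,\qquad \tau(w_k)\to\sum_jt_j\tau(w^j).$$

**Proof.** Label the dyadic cubes of side $2^{-k}$ independently, using label $j$ with probability $t_j$. Let $j_k(c)$ be the label of the cube containing $c$. Take a finite atomless measure $\nu$ and $f_1,\dots,f_J\in L^1(\nu)$, and put $f=\sum_j|f_j|$. The random variable $\int f_{j_k(c)}(c)\,d\nu$ has mean $\sum_jt_j\int f_j\,d\nu$. Its variance is at most

$$\int f\,d\nu\cdot\max_{\text{cubes }B}\int_Bf\,d\nu ,$$

which tends to zero because $f\,d\nu$ is finite and atomless. Its mean absolute deviation therefore tends to zero, and it is bounded by $2\int f\,d\nu$.

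Apply this to the law of $C$ given $(C_r,Z)$, with $f_j$ a component of $w_r^j\mathbf S$, and integrate over $(c_r,z)$ by dominated convergence. Apply it also to the $C$-marginal of $Q$, which is atomless by (C1), with $f_j=\Phi_c(w^j)$. The expected sum of the two errors tends to zero. For each $k$, choose a labelling whose error is at most this expectation. ∎

**Proposition 3.** *Suppose that $w_k\in\mathcal W$ and $Tw_k\to b$. There are compatible $w_k'$ with $\tau(w_k')-\tau(w_k)\to0$ in each of these cases:*

*(i) for some $\eta>0$ and almost every $c$, all profiles have $\eta\le e_c(v)\le1-\eta$;*

*(ii) $Y$ is bounded and $\sup_kW_k$ is $Q$-integrable;*

*(iii) $w_r^\circ/2\le w_{k,r}\le3w_r^\circ/2$ for all $k$ and $r$.*

**Proof.** Fix $r$ and put

$$\sigma_r=\tfrac12\min(w_r^\circ-l_r,\,u_r-w_r^\circ)>0,\qquad H=E_Q(\sigma_r\mathbf S\mathbf S^{\mathrm T}\mid C_r,Z),\qquad d_k=b_r-(Tw_k)_r .$$

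If $x^{\mathrm T}Hx=0$, then $x^{\mathrm T}\mathbf S=0$ conditionally almost surely, so $x^{\mathrm T}d_k=0$. Hence $d_k$ lies in the range of $H$. Let $x_k=H^+d_k$, where $H^+$ is the Moore–Penrose inverse, and let $\theta_k=|x_k|_\infty$. Define

$$w_{k,r}'=\frac{w_{k,r}+\theta_kw_r^\circ+\sigma_r\mathbf S^{\mathrm T}x_k}{1+\theta_k}.$$

Then $Tw_k'=b$ exactly. Also, $w'_{k,r}$ is a convex combination of $w_{k,r}$ and a number within $\sigma_r\le w_r^\circ/2$ of $w_r^\circ$. So it satisfies (2.6), and

$$E_Q(|w'_{k,r}-w_{k,r}|\mid C_r,Z)\le\frac{5\theta_k}{2(1+\theta_k)}|b_r|_1+|d_k|_1 .$$

Since $H$ does not depend on $k$, we have $\theta_k\to0$ in measure. Dominated convergence gives $\|w_k'-w_k\|\to0$.

Next take profiles $v,v'$ with propensity scores $e,e'\in[\eta,1-\eta]$, and put $d=E_c\{(1+|Y|)|V-V'|\}$. Direct subtraction gives

$$|\Phi_c(v)-\Phi_c(v')|\le\eta^{-1}d+\eta^{-2}|e-e'|E_c(V'|Y|).$$

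Moreover, $E_c(V')|e'-e|=|E_c\{(V'-V)(A-e)\}|\le d$. Hence, for every $t>0$,

$$|\Phi_c(v)-\Phi_c(v')|\le\eta^{-2}\big[(1+t)d+E_c\{V'|Y|1(|Y|>t)\}\big].\tag{2.7}$$

In case (i), integrate (2.7) with $v=w_k$ and $v'=w_k'$. As $Tw_k'=b$, the last term integrates to $E\{|Y|1(|Y|>t)\}$. Let $k\to\infty$ and then $t\to\infty$. The integrals required for compatibility are at most $E|Y|/\eta$.

In cases (ii) and (iii), $W_k$ and $W_k'$ are dominated by a fixed $W^*$ with $(1+|Y|)W^*$ integrable. So (2.7) holds in stratum $c$ with $\eta=\min_aQ_c(A=a)/E_c(W^*)>0$. It follows that $\Phi_c(w_k')-\Phi_c(w_k)\to0$ in measure. In case (ii), each term is bounded by a multiple of $E_c(W^*)$, and compatibility is automatic. In case (iii), $w_k'$ obeys the same bounds as $w_k$. Under either, the stratum size times $E(|Y|\mid A=a,C=c)$ is at most $9/2$ times its true value, which is integrable. This gives both compatibility and domination. Dominated convergence completes the proof. ∎

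Combining the two propositions gives the following.

**Corollary 1.** *Let $w^1,\dots,w^J\in\mathcal W$ and let $t_j\ge0$ sum to one, with $T(\sum_jt_jw^j)=b$. Suppose that $Y$ is bounded, or that each $w^j$ lies between $w^\circ/2$ and $3w^\circ/2$. Then $\sum_jt_j\tau(w^j)$ belongs to the closure of the identified set.*

### 2.3 Sharp Bounds without Parametric Assumptions

The general result needs a strict form of overlap.

**(C3)** For some $\eta>0$ and almost every $c$, all profiles have $\eta\le e_c(v)\le1-\eta$.

This holds for unrestricted odds if $\eta\le S\le1-\eta$. It also holds if the $u_r$ are bounded and the complete-case propensity score is bounded away from 0 and 1.

A *multiplier* is a family $\lambda=(\lambda_r)$ of measurable functions with $|\lambda_r(a,c_r,y)|$ bounded by a multiple of $1+|y|$. Define

$$F_\lambda(c,v)=\Phi_c(v)-\sum_rE_c\{v_r\lambda_r(A,c_r,Y)\},\qquad G_\lambda(c)=\sup_vF_\lambda(c,v),$$

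$$U(\lambda)=E\Big\{\sum_{r\in\mathcal R}1(R=r)\lambda_r(A,C_r,Y)+1(R=\mathbf 1)G_\lambda(C)\Big\}.$$

The functional $U$ depends only on the observed law and the limits (2.6). It is convex, because $G_\lambda$ is a supremum of affine functions of $\lambda$.

**Theorem 1.** *Under (C1)–(C3), with or without (2.5), we have*

*(a) the identified set is an interval, and*

$$\overline\tau=\inf_\lambda U(\lambda);$$

*(b) with $\phi_{e,m}=(Y-m)(S-e)/\{e(1-e)\}$ and $\bar\lambda_r=E_Q(\lambda_r\mid C,Z)$,*

$$G_\lambda(c)=\sup_{e\in I(c)}\ \inf_{m\in\mathbb R}\ E_c\Big[\phi_{e,m}+\sum_r\big\{u_r(\phi_{e,m}-\bar\lambda_r)^+-l_r(\phi_{e,m}-\bar\lambda_r)^-\big\}\Big],$$

*where $I(c)$ is the relative interior of the interval of values of $e_c(v)$, $x^\pm=\max(\pm x,0)$ and $\infty\cdot0=0$.*

*The same formulas give $-\underline\tau$ after the treatment labels are exchanged.*

The proof of Theorem 1 is given in Appendix A. Part (a) says that the nonconvex problem has no duality gap. By part (b), all that remains of the nonconvexity is a search over one number in each stratum, the propensity score. This holds whatever the number of confounders, patterns or outcome values.

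*Remark 1.* The constraint $Tw=b$ is equivalent to

$$E[\{1(R=\mathbf 1)w_r-1(R=r)\}\lambda_r(A,C_r,Y)]=0\quad\text{for all }r\text{ and }\lambda .$$

With one incomplete pattern, these are the population versions of equation (3.1) of Sun and Fu (2023). They use finitely many such equations to fit a parametric $w$. Theorem 1 shows that one well-chosen combination of the equations delivers the sharp upper bound to any prescribed accuracy.

The following example shows that (C1) matters.

**Example 1.** Take one confounder, a binary outcome and $P(R=1)=2/3$. Impose (2.5) and $0\le w\le1$. Suppose that the cells $(A,Y)=(1,1),(0,0)$ have probability $1/3$ each, and the other two have probability $1/6$ each, both in every complete-case stratum and among incomplete cases.

Compatibility says that $w(C,0)$ and $w(C,1)$ each average $1/2$ over complete cases. In a reweighted stratum, $\pi=P(Y=1\mid C=c)$ lies in $[1/3,2/3]$, and the effect is $3\pi(1-\pi)/\{2+\pi(1-\pi)\}$. Hence $3/10\le\tau\le1/3$. The value $1/3$ is attained at $w=1/2$. The value $3/10$ is attained exactly when the profile is $(0,1)$ on a set of complete-case probability $1/2$ and $(1,0)$ on its complement.

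For continuous $C$ the identified set is therefore $[3/10,1/3]$. For categorical $C$ with finitely many levels, the dual problem is unchanged, but $\underline\tau=3/10$ if and only if the levels split into two groups of equal probability. Deciding this is the NP-complete partition problem (Karp, 1972). So without (C1) a duality gap can occur, and exact computation of the bound is NP-hard.

We now consider binary outcomes, for which (C3) can be dropped. Define the complete-case risk difference and its average by

$$\delta(c)=E_c(Y\mid A=1)-E_c(Y\mid A=0),\qquad \tau_{\mathrm{cc}}=E\{\delta(C)\mid R=\mathbf 1\}.$$

**Theorem 2.** *Let $Y$ be binary, $0<S<1$, and the odds unrestricted. Under (2.5), (C1) and (C2), we have*

*(a) with $w$ ranging over the compatible odds,*

$$\underline\tau=\int_{\delta>0}\delta\,dQ+\inf_w\int_{\delta<0}\Phi_c(w)\,dQ,\qquad \overline\tau=\int_{\delta<0}\delta\,dQ+\sup_w\int_{\delta>0}\Phi_c(w)\,dQ,$$

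*where the first objective is convex in $w$ and the second is concave;*

*(b) if $\delta\ge0$ almost everywhere, then*

$$\underline\tau=P(R=\mathbf 1)\,\tau_{\mathrm{cc}} .$$

The proof of Theorem 2 is given in Appendix B.

*Remark 2.* The condition in (b) concerns only observed data. If it holds and 80% of the records are complete, the causal effect is at least 80% of the complete-case effect, however strongly missingness depends on the confounders and the outcome. Nothing recorded in the incomplete cases can improve this bound.

We next remove treatment independence. Suppose that there is one incomplete pattern $r$, and write $X=C_r$. Put

$$q_{ay}(c)=Q_c(A=a,Y=y),\qquad q_a=q_{a0}+q_{a1},\qquad \beta_{ay}(X)=\frac{P(R=r,A=a,Y=y\mid X)}{P(R=\mathbf 1\mid X)}.$$

**Theorem 3.** *Let $Y$ be binary, all $q_{ay}$ positive, and the odds unrestricted. Assume (C1) and (C2), but not (2.5). Let $\rho(c)$ be the point nearest to $q_0/q_1$ in the interval*

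$$\left[\Big(\frac{q_{01}}{q_{10}+\gamma_0q_1}\Big)^{1/2},\ \Big(\frac{q_{01}+\gamma_1q_0}{q_{10}}\Big)^{1/2}\right],$$

*where $\gamma_1(X)$ and $\gamma_0(X)$ are the smallest nonnegative numbers for which, respectively,*

$$E_Q\{(q_0/\rho-q_1)^+\mid X\}\le\beta_{11}(X),\qquad E_Q\{(q_1\rho-q_0)^+\mid X\}\le\beta_{00}(X).\tag{2.8}$$

*Then*

$$\overline\tau=P(A=Y)-\int(q_{10}\rho+q_{01}/\rho)\,dQ .$$

*Exchanging the treatment labels gives $-\underline\tau$.*

The proof of Theorem 3 is given in Appendix C. When $\gamma_0=\gamma_1=0$, the bound reduces to $P(A=Y)-2\int(q_{10}q_{01})^{1/2}dQ$. For a categorical confounder the formula remains a valid bound, but we do not claim that it is sharp.

**Example 2.** Take the observed law of Example 1, with continuous $C$ and unrestricted odds. Theorem 3 gives the endpoints $1/9$ and $4/9$. Adding (2.5) raises the lower endpoint to $2/9$, by Theorem 2, and lowers the upper endpoint to $1/3$, the largest possible stratum effect. Treatment independence thus removes two thirds of the interval.

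Bounds are unavoidable except when the treatment has no effect on the outcome distribution.

**Theorem 4.** *Assume (2.5), (C1), (C2) and $0<S<1$. The identified set is a single point if and only if $Y\perp A\mid C$, and that point is zero.*

The proof of Theorem 4 is given in Appendix D. The "if" part parallels Theorem 2(ii) of Zuo and Yang (2026) for missing outcomes. The converse holds however narrow the limits (2.6) are, and it includes laws with normal outcomes and logistic missingness.

## 3 Estimation

### 3.1 A Weighted Estimator of the Bound

In this section $0\le Y\le1$ and $u_r\le\bar u<\infty$. The second condition is the usual strict positivity of the complete-case probability. We treat $\overline\tau$; the lower bound follows by exchanging treatment labels.

From a training sample, obtain a multiplier $\lambda$ with $|\lambda_r|\le M$, and an estimate $\hat Q_c$ of $Q_c$ on $\{0,1\}\times[0,1]$ with $\eta\le\hat Q_c(A=1)\le1-\eta$. The estimate concerns complete cases only. Its error is

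$$\Delta=\operatorname{ess\,sup}\big|dQ_c/d\hat Q_c-1\big|,$$

where the supremum is with respect to $Q(dc)\hat Q_c(da,dy)$, and $\Delta=\infty$ if the density does not exist. Put $D_c(v,v')=\sum_rE_c|v_r-v_r'|$. Let $\hat F$ and $\hat D_c$ denote $F_\lambda$ and $D_c$ computed under $\hat Q_c$.

Fix $h\in(0,1]$. Choose measurable odds $\hat w$ with $\hat F(c,\hat w)\ge\sup_v\hat F(c,v)-h^2$, and define the allowance

$$\kappa(c)=\sup_v\big\{\hat F(c,v)+h\hat D_c(v,\hat w)\big\}-\hat F(c,\hat w).$$

The countable family in Appendix A shows that $\hat w$ exists and that $\kappa$ is measurable. The allowance charges for competing profiles that estimation error could have hidden.

Let $\hat e$, $\hat\mu_0$ and $\hat\mu_1$ be the propensity score and outcome regressions under the law proportional to $\hat W\,d\hat Q_c$. Define

$$\begin{aligned}\hat\varphi={}&1(R=\mathbf 1)\,\hat W\Big\{\hat\mu_1-\hat\mu_0+\frac{A(Y-\hat\mu_1)}{\hat e}-\frac{(1-A)(Y-\hat\mu_0)}{1-\hat e}\Big\}\\&+\sum_r\{1(R=r)-1(R=\mathbf 1)\hat w_r\}\lambda_r(A,C_r,Y)+1(R=\mathbf 1)\kappa(C)+h^2 .\end{aligned}$$

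The first line is the doubly robust score of Robins, Rotnitzky and Zhao (1994), weighted as in Sun and Fu (2023) but with a least favourable mechanism. The second line adds the estimating function of Remark 1 and the allowance.

Let $\hat\tau$ be the average of $\hat\varphi$ over $n$ new independent observations. Let $s$ be the larger of their sample standard deviation and $1/\log n$. For fixed $\alpha\in(0,1/2)$, with $z_{1-\alpha}$ the standard normal quantile, the upper confidence limit is

$$\hat\tau_{\mathrm{up}}=\hat\tau+z_{1-\alpha}\,s/\sqrt n .$$

### 3.2 Validity and Sharpness

One general choice of $\lambda$ is the following *selection rule*. Enumerate the multipliers built from finitely many rational boxes with rational coefficients, starting with zero. Among the first $n$, keep those bounded by $M$. Select the one with the smallest average score on a further independent sample of size $n$, which is counted as training data.

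**Theorem 5.** *Assume (C1) and (C2), and let $1\le M\le\log n$. There is a constant $K$, depending only on $\eta$, $\bar u$ and $|\mathcal R|$, such that the following hold for $\mathcal E=\{KM\Delta\le h\}$ and $\tau_\lambda=E(\hat\varphi\mid\text{training data})$.*

*(a) On $\mathcal E$, we have $\overline\tau\le U(\lambda)\le\tau_\lambda\le U(\lambda)+Kh$.*

*(b) For any choice of $\lambda$,*

$$P(\hat\tau_{\mathrm{up}}<\overline\tau)\le\alpha+P(\mathcal E^c)+o(1),$$

*where the remainder is uniform over the laws satisfying the assumptions.*

*(c) If $\lambda$ is chosen by the selection rule, $M\to\infty$, $h\to0$ and $P(\mathcal E)\to1$, then $\hat\tau_{\mathrm{up}}\to\overline\tau$ in probability.*

*(d) Suppose that a compatible $w^*$, a bounded multiplier $\lambda^*$ and a constant $K'$ satisfy, for all $t\ge0$,*

$$\int\sup_v\big\{F_{\lambda^*}(c,v)-F_{\lambda^*}(c,w^*)+tD_c(v,w^*)\big\}\,dQ\le K't^2 .\tag{3.1}$$

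*Then, on $\mathcal E$,*

$$0\le\tau_\lambda-\overline\tau\le2K'(\|\lambda-\lambda^*\|_\infty+6h)^2+3h^2 .$$

*If also $P(\mathcal E)\to1$, $\|\lambda-\lambda^*\|_\infty+h=o_p(n^{-1/4})$, and the conditional variance of $\hat\varphi$ is bounded away from zero, then $\sqrt n(\hat\tau-\overline\tau)/s\to N(0,1)$ in distribution.*

The proof of Theorem 5 is given in Appendix E. Parts (b) and (c) allow $\hat Q_c$ to converge at any known rate, since $h$ need only dominate $M\Delta$. They allow ties among optimal profiles. A poor multiplier widens the limit without reducing its coverage guarantee.

*Remark 3.* Condition (3.1) is a margin condition, used only for the root-$n$ conclusion. It holds if

$$F_{\lambda^*}(c,w^*)-F_{\lambda^*}(c,v)\ge\min\{g(c)D_c(v,w^*),\ aD_c(v,w^*)^2\},$$

where $a>0$, $g\ge0$ and $Q(g\le t)=O(t)$. Indeed, the integrand in (3.1) is then at most $t^2/(4a)+t|\mathcal R|\bar u\,1(g\le t)$.

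## 4 Conclusions

With continuous missing confounders, treatment independence identifies the average effect only under the null, but it can restrict the effect substantially. We have characterized these restrictions exactly and shown how to estimate them without a missingness model. Reporting the bounds beside a parametric estimate shows how much of that estimate rests on functional form.

The general dual formula requires strict overlap, and the confidence limits require bounded outcomes and odds. We have not established semiparametric efficiency or studied finite-sample performance. These questions and time-varying treatments remain for further work.

## Appendix A: Proof of Theorem 1

Under (C3), $|\Phi_c(w)|\le E_c(W|Y|)/\eta$, so $\tau$ is defined on all of $\mathcal W$. Compatibility reduces to $Tw=b$, and $|\tau|\le E|Y|/\eta$ on the compatible set. That set is convex, and $\tau$ is continuous on it by (2.7). Its image is therefore an interval.

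Every continuous linear functional on $\mathcal B$ acts on $Tw$ as

$$\langle\lambda,Tw\rangle=\sum_r\int w_r\lambda_r\,dQ$$

for some multiplier $\lambda$, by the duality of $L^1$ and $L^\infty$. In particular, $\langle\lambda,b\rangle=\sum_rE\{1(R=r)\lambda_r\}$.

*Step 1: optimization within strata.* We claim that

$$U(\lambda)=\langle\lambda,b\rangle+\sup_{w\in\mathcal W}\{\tau(w)-\langle\lambda,Tw\rangle\}.\tag{A.1}$$

The expression in braces is $\int F_\lambda(c,w)\,dQ$. Enumerate the vectors $g^j(z)$ of step functions with rational values and breakpoints, and put $w_r^j=\min\{u_r,\max(l_r,g_r^j)\}$. Since $l_r\le w_r^\circ$, each $w^j$ lies in $\mathcal W$.

Such step functions are dense in $L^1$ of any finite Borel measure, and clipping does not increase the distance to a profile. Thus the $w^j(c,\cdot)$ are dense among the profiles at $c$, in the norm weighted by $1+|Y|$. By (2.7), $G_\lambda(c)=\sup_jF_\lambda(c,w^j)$. This function is measurable and has an integrable lower bound. Choosing the best of $w^1,\dots,w^J$ at each $c$ gives an element of $\mathcal W$, and monotone convergence proves (A.1). Restricting (A.1) to compatible $w$ gives $U(\lambda)\ge\overline\tau$.

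*Step 2: no duality gap.* Let $\mathcal K$ be the closure in $\mathcal B\times\mathbb R$ of

$$\{(Tw,t):w\in\mathcal W,\ t\le\tau(w)\}.$$

By Proposition 2, $\mathcal K$ is convex. By Proposition 3(i), $(b,t)\in\mathcal K$ implies $t\le\overline\tau$. For $\epsilon>0$, the Hahn–Banach theorem therefore strictly separates $(b,\overline\tau+\epsilon)$ from $\mathcal K$. So there are a multiplier $\lambda$ and a real $\zeta$ with

$$\sup_{w\in\mathcal W}\{\zeta\tau(w)-\langle\lambda,Tw\rangle\}<\zeta(\overline\tau+\epsilon)-\langle\lambda,b\rangle .$$

Taking $w=w^\circ$ shows that $\zeta>0$. By (A.1), $U(\lambda/\zeta)<\overline\tau+\epsilon$. This proves (a).

*Step 3: reduction to two scalars.* The propensity score of a proper mixture of two profiles is a proper mixture of their propensity scores. Hence every profile is a limit, along a segment, of profiles with $e_c(v)\in I(c)$. By continuity,

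$$G_\lambda(c)=\sup_{e\in I(c)}\sup\{F_\lambda(c,v):e_c(v)=e\}.$$

Fix $e\in I(c)$. The constraint $e_c(v)=e$ is the affine equation $E_c\{V(S-e)\}=0$. Subject to it, $F_\lambda(c,v)$ equals the affine function

$$L_m(v)=E_c\Big\{\phi_{e,m}+\sum_rv_r(\phi_{e,m}-\bar\lambda_r)\Big\}$$

for every $m$. Varying $m$ adds an arbitrary multiple of the constraint function.

If $I(c)$ is a point, the constraint holds for all profiles. Otherwise zero is interior to the range of the constraint function. The optimal value is concave in the right side of the constraint, so it has a supergradient at zero whenever it is finite there. In either case the constrained supremum equals $\inf_m\sup_vL_m(v)$; when it is infinite, this follows from weak duality.

Finally, $L_m$ is maximized pointwise by taking $v_r=u_r$ where $\phi_{e,m}>\bar\lambda_r$ and $v_r=l_r$ elsewhere. If this choice is not integrable, replace $u_r$ by $\min(u_r,l_r+j)$ and let $j\to\infty$. This proves (b). ∎

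## Appendix B: Proof of Theorem 2

If $\delta(c)=0$, then $A$ and $Y$ are independent under $Q_c$ and under every reweighting by a function of $Y$. So $\Phi_c\equiv0$.

Otherwise, put $s_y=S(c,y)$ and $x_y=Q_c(Y=y)V(y)$. Then

$$\Phi_c=f(x_0,x_1)=(x_0+x_1)\,\psi\Big(\frac{x_1}{x_0+x_1}\Big),$$

where

$$\psi(\pi)=\frac{\pi s_1}{\pi s_1+(1-\pi)s_0}-\frac{\pi(1-s_1)}{\pi(1-s_1)+(1-\pi)(1-s_0)} .$$

If $\delta(c)>0$, then $s_1>s_0$. The first fraction is concave in $\pi$, the second is convex, and $\psi(0)=\psi(1)=0$. Therefore $f$ is concave, nonnegative, positively homogeneous, and zero on the axes. It is consequently superadditive and nondecreasing. Since $V\ge1$, we get $\Phi_c(v)\ge\delta(c)$. If $\delta(c)<0$, the same statements apply to $-\Phi_c$. This proves the convexity claims and the inequality "$\ge$" in the formula for $\underline\tau$.

For the reverse inequality, fix a compatible $w$ and $t\in(0,1/2)$. Let $w^0,w^1,w^2$ equal $w$ on $\{\delta\le0\}$. On $\{\delta>0\}$, set

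$$w^0=w\,1(y=0)/t,\qquad w^1=w\,1(y=1)/t,\qquad w^2=0 .$$

With weights $t,t,1-2t$, their average is $w$. Corollary 1 gives

$$\underline\tau\le\int_{\delta<0}\Phi_c(w)\,dQ+\int_{\delta>0}\{t\Phi_c(w^0)+t\Phi_c(w^1)+(1-2t)\delta\}\,dQ .$$

For $j=0,1$, homogeneity shows that $t\Phi_c(w^j)$ tends, as $t\to0$, to a value of $f$ on an axis, namely zero. It is bounded by $E_c(W)$. Apply dominated convergence and take the infimum over $w$. Exchanging treatment labels gives the formula for $\overline\tau$, and (b) follows from (a). ∎

## Appendix C: Proof of Theorem 3

Write $x_{ay}=q_{ay}W(c,a,y)$ and $x_a=x_{a0}+x_{a1}$. Compatibility says that the added masses $x_{ay}-q_{ay}$ are nonnegative and have conditional mean $\beta_{ay}(X)$. By (C2), $\beta_{ay}>0$. Algebra gives

$$\Phi_c=x_{11}+x_{00}-L(x),\qquad L(x)=x_0\frac{x_{10}}{x_1}+x_1\frac{x_{01}}{x_0}.$$

Thus $\tau(w)=P(A=Y)-\int L\,dQ$ for compatible $w$. The function $L$ is positively homogeneous, satisfies $0\le L\le x_0+x_1$, and is nondecreasing in $x_{10}$ and $x_{01}$. Let $J$ be the infimum of $\int(q_{10}\rho+q_{01}/\rho)\,dQ$ over all positive measurable $\rho$ satisfying (2.8).

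*Step 1: validity.* For compatible $w$, put $\rho=(q_{01}+x_{00})/(q_{10}+x_{11})$. Monotonicity gives $L(x)\ge q_{10}\rho+q_{01}/\rho$. Also,

$$q_0/\rho-q_1\le x_{11}-q_{11},\qquad q_1\rho-q_0\le x_{00}-q_{00},$$

so (2.8) holds. Hence $\overline\tau\le P(A=Y)-J$. This step does not use (C1).

*Step 2: sharpness.* Let $\rho$ satisfy (2.8). Define

$$g_{11}=(q_0/\rho-q_1)^+,\qquad g_{00}=(q_1\rho-q_0)^+,\qquad g_{10}=g_{01}=0 .$$

Then $L(q+g)=q_{10}\rho+q_{01}/\rho$. For $\epsilon\in(0,1)$, put $d=\beta-(1-\epsilon)E_Q(g\mid X)$, whose four entries are positive.

For $t\in(0,1/3)$, define four arrays, with unlisted entries zero:

- $g^0=(1-\epsilon)g$;
- $g^1$ has $d_{10}$ in cell $10$ and $\sqrt t\,d_{00}$ in cell $00$;
- $g^2$ has $d_{01}$ in cell $01$ and $\sqrt t\,d_{11}$ in cell $11$;
- $g^3$ has $(1-\sqrt t)d_{11}$ in cell $11$ and $(1-\sqrt t)d_{00}$ in cell $00$.

Take $t_0=1-3t$ and $t_1=t_2=t_3=t$, and let $w^j$ be the odds that add the masses $g^j/t_j$. Their weighted average is compatible. Corollary 1 and homogeneity give

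$$\overline\tau\ge P(A=Y)-\sum_{j=0}^3\int L(t_jq+g^j)\,dQ .$$

Let $t\to0$. For $j=1$, both $x_0$ and $x_{01}/x_0$ tend to zero, so $L\to0$. The case $j=2$ is symmetric. For $j=3$, both $x_{10}/x_1$ and $x_{01}/x_0$ tend to zero. By dominated convergence, the sum tends to $\int L\{q+(1-\epsilon)g\}\,dQ$. Letting $\epsilon\to0$ and optimizing over $\rho$ gives $\overline\tau\ge P(A=Y)-J$.

*Step 3: the minimizer.* The function

$$\rho\mapsto q_{10}\rho+q_{01}/\rho+\gamma_1(q_0/\rho-q_1)^++\gamma_0(q_1\rho-q_0)^+$$

is convex. Differentiating on each side of $q_0/q_1$ shows that its minimizer is the clipped value in the theorem.

At this minimizer, the left side of the first constraint in (2.8) depends only on $\gamma_1$. It is nonincreasing, is continuous and at most $\gamma_1^{-1/2}$ for $\gamma_1>0$, and is right-continuous at zero by monotone convergence. So a smallest admissible $\gamma_1(X)$ exists and is measurable, and the constraint is an equality if $\gamma_1(X)>0$. The same holds for $\gamma_0$. Pointwise minimization and these complementary slackness relations show that the stated $\rho$ attains $J$. ∎

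## Appendix D: Proof of Theorem 4

By (2.5), $S=P(A=1\mid C,Y)$. If $Y\perp A\mid C$, then $S$ depends on $C$ alone, and $\Phi_c$ vanishes on every profile.

Conversely, suppose that the identified set is a point. Fix $r$, take $\sigma_r$ from Proposition 3, and let $g(c,y)$ be measurable with $|g|\le1$. For $|t|\le1$, let $w^t$ be $w^\circ$ with $t\sigma_rg$ added to coordinate $r$. Corollary 1 gives $\tau(w^t)+\tau(w^{-t})=2\tau(w^\circ)$. We may replace $g$ by $g1(c\in B)$ for any measurable $B$. Hence, for almost every $c$ and all rational $t\in[-1,1]$,

$$\Phi_c(w^t)+\Phi_c(w^{-t})=2\Phi_c(w^\circ).$$

So the second derivative of $\Phi_c(w^t)$ at zero vanishes almost everywhere.

Write $\Phi_c=N(\mu_1-\mu_0)$, where $N=E_c(W^t)$ and $\mu_a$ are the reweighted regressions. The quantities $N$, $Ne$, $Ne\mu_1$ and $N(1-e)\mu_0$ are affine in $t$. Differentiating twice gives, at $t=0$,

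$$\Phi_c''=-2Ne'\Big(\frac{\mu_1'}e+\frac{\mu_0'}{1-e}\Big)=-\frac2N\,L_1(g)L_2(g).$$

Here $L_i(g)=E_c(\sigma_rgf_i)$, with

$$f_1=S-e,\qquad f_2=\frac{S(Y-\mu_1)}{e^2}+\frac{(1-S)(Y-\mu_0)}{(1-e)^2}.$$

Use the three functions $g_1=\operatorname{sign}f_1$, $g_2=\operatorname{sign}f_2$ and $g_3=(g_1+g_2)/2$, and fix $c$ outside their exceptional null sets. Suppose that neither $f_i$ vanishes $Q_c$-almost surely. Then $L_1(g_1)>0$ and $L_2(g_2)>0$, which forces $L_2(g_1)=L_1(g_2)=0$. But then $L_1(g_3)L_2(g_3)>0$, a contradiction.

If $f_2=0$ almost surely, then $Y$ is almost surely a convex combination of $\mu_0$ and $\mu_1$ with positive weights. Each $\mu_a$ is a weighted mean of $Y$, so $Y$ cannot lie strictly between them almost surely. Thus $\mu_0=\mu_1=Y$, and $S$ is constant in the stratum. In every case, then, $S=e$ almost surely, which means $Y\perp A\mid C$. ∎

## Appendix E: Proof of Theorem 5

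Condition on the training data and work on $\mathcal E$. Taking $K\ge2$ ensures that $\Delta\le1/2$. Then $Q_c$ and $\hat Q_c$ are equivalent, $\hat D_c\le2D_c$, and (C3) holds with a smaller constant. Write $F=F_\lambda$ and suppress $c$.

Let $\xi=(A,1-A,AY,(1-A)Y)^{\mathrm T}$, $x(v)=E_c(V\xi)$ and $\hat x(v)=\hat E_c(V\xi)$. Then $\Phi_c(v)=\Psi\{x(v)\}$, where

$$\Psi(x)=(x_1+x_2)(x_3/x_1-x_4/x_2).$$

Put $\bar V=1+|\mathcal R|\bar u$. Both vectors lie in the compact convex set $\{x\in[0,\bar V]^4:x_1,x_2\ge\eta/2\}$, on which $\Psi$ is smooth, and $|\hat x-x|_\infty\le\bar V\Delta$.

We need two estimates. First, the doubly robust score inside $\hat\varphi$ is $\nabla\Psi(\hat x)^{\mathrm T}\xi$, evaluated at $\hat w$. Homogeneity gives $\nabla\Psi(\hat x)^{\mathrm T}\hat x=\Psi(\hat x)$, so Taylor's theorem yields $\nabla\Psi(\hat x)^{\mathrm T}x=\Psi(x)+O(\Delta^2)$. For large enough $K$, the remainder is at most $h^2$ in absolute value. Therefore

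$$0\le\tau_\lambda-\langle\lambda,b\rangle-\int\{F(\hat w)+\kappa\}\,dQ\le2h^2 .\tag{E.1}$$

Second, the derivative of $\hat F-F$ along the segment from $v'$ to $v$ is

$$\nabla\Psi(\hat x)^{\mathrm T}\hat E_c\{(V-V')\xi\}-\nabla\Psi(x)^{\mathrm T}E_c\{(V-V')\xi\}-\sum_r(\hat E_c-E_c)\{(v_r-v_r')\lambda_r\}.$$

This is $O\{M\Delta\hat D_c(v,v')\}$. For large enough $K$, it follows that

$$|(\hat F-F)(v)-(\hat F-F)(v')|\le h\hat D_c(v,v').\tag{E.2}$$

All implied constants depend only on $\eta$, $\bar u$ and $|\mathcal R|$.

*(a)* By (E.2), every profile satisfies

$$F(v)\le F(\hat w)+\hat F(v)-\hat F(\hat w)+h\hat D_c(v,\hat w)\le F(\hat w)+\kappa .$$

Also $0\le\kappa\le h^2+h|\mathcal R|\bar u$. Hence $G_\lambda\le F(\hat w)+\kappa\le G_\lambda+h^2+h|\mathcal R|\bar u$. Combine this with (E.1) and Theorem 1.

*(b)* The score is bounded by a constant times $M$. Let $\sigma^2$ be its conditional variance. By (a), it suffices to bound the probability that $\hat\tau_{\mathrm{up}}<\tau_\lambda$.

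If $\sigma\ge n^{-1/8}$, both the Berry–Esseen error and the mean absolute relative error of the sample variance are $O\{M/(\sigma\sqrt n)\}=o(1)$. The probability is then at most $\alpha+o(1)$. If $\sigma<n^{-1/8}$, Chebyshev's inequality and $s\ge1/\log n$ bound it by $\sigma^2(\log n)^2/z_{1-\alpha}^2=o(1)$. Both bounds are uniform.

*(c)* Part (a) holds on $\mathcal E$ for all candidates simultaneously. By Hoeffding's inequality and a union bound, their average scores differ from their conditional means by $O_p\{M(\log n/n)^{1/2}\}$, uniformly. So for each fixed $\lambda^j$ in the enumeration, the selected multiplier satisfies

$$\overline\tau\le\tau_\lambda\le U(\lambda^j)+Kh+o_p(1)$$

with probability tending to one. For bounded multipliers,

$$|U(\lambda)-U(\lambda')|\le2\bar u\sum_r\int|\lambda_r-\lambda_r'|\,dQ .$$

The enumeration is dense for this norm, so $\inf_jU(\lambda^j)=\overline\tau$ by Theorem 1. Finally, $\hat\tau_{\mathrm{up}}-\tau_\lambda=O_p(M/\sqrt n)$.

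*(d)* Let $\omega(t)$ be the integrand in (3.1), and put $\epsilon=\|\lambda-\lambda^*\|_\infty$. For every profile $v$ and $t\ge0$,

$$F(v)-F(w^*)+t\hat D_c(v,w^*)\le\omega(\epsilon+2t).\tag{E.3}$$

By (E.2), the triangle inequality and (E.3),

$$F(\hat w)+\kappa\le\sup_v\{F(v)+2h\hat D_c(v,\hat w)\}\le F(w^*)+\omega(\epsilon+4h)+2h\hat D_c(\hat w,w^*).$$

Near-optimality of $\hat w$ and (E.2) give $F(\hat w)-F(w^*)\ge-h^2-h\hat D_c(\hat w,w^*)$. With (E.3) at $t=3h$, this yields

$$2h\hat D_c(\hat w,w^*)\le\omega(\epsilon+6h)+h^2 .$$

Since $w^*$ is compatible, $\langle\lambda,b\rangle+\int F(w^*)\,dQ=\tau(w^*)\le\overline\tau$. Substituting in (E.1) and applying (3.1) proves the stated inequality. Under the rate conditions, $\tau_\lambda-\overline\tau=o_p(n^{-1/2})$. The normal approximation in (b) then gives the limit law. ∎
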